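# A Short Path to Agreement: How Many Bits Do Independently Informed Predictors Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bayesian predictors who see different features of the same case can bring their estimates within $\varepsilon$ of each other, with probability $1-\delta$, by exchanging $O(1/(\delta\varepsilon^2))$ bits. Aaronson proved this in 2004 and asked whether some scenario forces every protocol to use a number of bits polynomial in $1/\varepsilon$. We show that, for fixed $\delta$, no scenario with independent signals does. For every bounded target, $\mathrm{poly}(\log(1/\varepsilon),1/\delta)$ bits suffice. This improves the dependence on $\varepsilon$ exponentially and comes within a polynomial of the known lower bound. The result extends to signals that are independent given a latent state with few values.

## 1 Introduction

Predictions are often made by two parties who hold different evidence. A physician has examined the patient, while a model has read the medical record. Neither can pass on everything they know, but both would like to leave the conversation with the same estimate of risk.

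For Bayesians with a common prior, this is always possible [2, 8]. Aaronson [1] showed that the length of the conversation need not depend on how much the parties know: $O(1/(\delta\varepsilon^2))$ bits bring their estimates within $\varepsilon$ with probability $1-\delta$. His lower bound was only $\Omega(\log(1/\varepsilon))$. He left open whether some scenario requires polynomially many bits in $1/\varepsilon$ under every protocol [1, Section 3.2, question (3)].

We answer this question in the negative for independent signals. For every fixed $\delta$, polylogarithmically many bits suffice. We place no restriction on how the target depends on the two signals, so each message may change the meaning of everything the listener knows.

The difficulty is that announcing one estimate moves the other. Our protocol makes the last announcement harmless. Alice leaves a small probability on randomly chosen *decoy* descriptions of her evidence. Bob must account for the decoys, and they scramble the low-order digits of his estimate. His precise announcement then affects Alice almost as a coarse one would, and she can prepare for the coarse one in advance. Bob cancels the remaining effect by occasionally sending the same message when his estimate is something else. These rules are common knowledge, and both parties update by Bayes' rule throughout.

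Section 2 states the theorem and identifies the states in which decoys work. Section 3 gives a protocol in two stages. The first reaches either agreement or such a state, and the second uses the decoys. Three supporting proofs are in the appendix.

### 1.1 Related Work

The closest work is Aaronson's [1]. To our knowledge, his bound has remained the best published one for general targets, even with independent signals. Frongillo, Neyman and Waggoner [7] obtain $O(\log(1/\varepsilon))$ bits under a substitutes condition, which limits how the signals interact. Collina et al. [5] replace Bayesian rationality with tractable calibration conditions. Nayebi [11] treats many agents and tasks, with a lower bound that is again logarithmic in $1/\varepsilon$. Bedaywi et al. [4] study communication aimed at a good joint decision.

Several of our tools have familiar origins. We describe messages as splittings of a belief [3]. Lemma 4 is an energy argument of the kind used in [1, 6]. The multiscale sampling in Lemma 5 plays the role of a stable sketch for $\ell_1$ distances [10], and Lemma 6 is a form of soft covering [13]. Replacing a sparse pseudorandom set by a bounded function is the idea behind transference [9].

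Our result has limits. The question remains open for arbitrarily correlated signals. Our dependence on $\delta$ is worse than Aaronson's, so we do not obtain a polylogarithmic bound for *expected* disagreement $\varepsilon$. The exponent is very large, and we make no claim of computational efficiency.

## 2 Theoretical Results

### 2.1 Formal Setting

Alice observes $X$ and Bob observes $Y$, taking values in finite sets $\mathcal X$ and $\mathcal Y$. They share a prior and wish to estimate $f(X,Y)\in[0,1]$. This covers any bounded outcome, since we can take $f$ to be its conditional mean. Messages may be privately randomized, as in some of the protocols of [1]. The parties *$(\varepsilon,\delta)$-agree* after a transcript $\Pi$ if

$$\Pr\big(\,|\mathbb E[f\mid X,\Pi]-\mathbb E[f\mid Y,\Pi]|>\varepsilon\,\big)\le\delta .$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. For independent $X$ and $Y$, any $f$, and any $\varepsilon,\delta\in(0,1/2]$, some protocol reaches $(\varepsilon,\delta)$-agreement and never uses more than $(\log_2(1/\varepsilon)/\delta)^C$ bits.*

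The signals remain independent given any transcript. The public *state* is therefore a pair of distributions $(p,q)$ on $\mathcal X$ and $\mathcal Y$. We extend $f$ linearly to signed measures, so that $f(A,y)=\sum_x A(x)f(x,y)$, and likewise in the second argument. Alice's estimate is then $f(x,q)$ and Bob's is $f(p,y)$. We write $\|u\|_q=\mathbb E_q|u|$, and $uq$ for the measure $y\mapsto u(y)q(y)$.

Any decomposition $p=\sum_i\pi_ip_i$ into distributions defines a message. Alice sends $i$ with probability $\pi_ip_i(x)/p(x)$, and the state becomes $(p_i,q)$ with probability $\pi_i$. We call a distribution $p'$ an *$L$-piece* of $p$ if $p'\le Lp$. In particular, $p_i$ is a $(1/\pi_i)$-piece.

Let $n$ be the least integer that is at least $\log_2(1/\varepsilon)$, at least $2/\delta$, and at least a sufficiently large absolute constant. Put

$$\eta=2^{-2n},\qquad K=2^{n^2},\qquad S=2^{n^{1700}}.$$

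All constants in $O(\cdot)$ are absolute. A state is *settled* if $|f(x,q)-f(p,y)|\le 2^{-n}$ with probability at least $1-1/n$ under $p\times q$.

### 2.2 Relation to Earlier Bounds

Aaronson's lower bound uses independent signals [1, Proposition 3]. Together with Theorem 1, it shows that their worst-case cost at fixed $\delta$ is $(\log(1/\varepsilon))^{\Theta(1)}$.

His upper bound charges each round of disagreement to a gain of order $\delta\varepsilon^2$ in the variance of the estimates. We instead give a short attempt that has a noticeable chance of success from any state.

**Proposition 2.** *From every state, some protocol of $O(n^{1701})$ bits ends in a settled state with probability at least $n^{-123}$.*

*Proof of Theorem 1.* Repeat the attempt until the state is settled, at most $n^{124}$ times. The state is public, so stopping reveals nothing further. The estimates end more than $2^{-n}$ apart with probability at most $e^{-n}+1/n\le\delta$. The length is $O(n^{1825})$. ∎

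### 2.3 Conditions for a Harmless Announcement

#### 2.3.1 Pinned estimates

We say that Bob is *$(w,L)$-pinned* at $c\in[0,1]$ if

$$\|f(p',\cdot)-c\|_q\le w\quad\text{for every $L$-piece $p'$ of $p$.}$$

Informally, no message of about $\log_2 L$ bits takes his estimate far from $c$. The definition for Alice is symmetric, and every lemma also holds with the roles exchanged.

**Lemma 3.** *If Alice is $(w,L)$-pinned at $c$, then $\|f(p,\cdot)-c\|_q\le w+2/L$.*

*Proof.* Split $\mathcal Y$ in two by the sign of $f(p,y)-c$. A part of mass below $1/L$ contributes at most $1/L$. On a larger part, the conditional law $q'$ is an $L$-piece, and the conditional mean of $|f(p,y)-c|$ is $|f(p,q')-c|\le w$. ∎

If long messages cannot move Bob far, then Alice can reach a state in which short messages barely move him.

**Lemma 4.** *Suppose Bob is $(w,S)$-pinned, with $w\ge2^{-3n}$, and let $k$ be an integer with $n\le k\le n^{210}$. Alice has a message with at most $S$ values whose resulting distribution $P$ has these properties.*

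1. *Except with probability $1/K$, it is an $S$-piece of $p$.*
2. *Except with probability $2/k$, every $K$-piece $P'$ of $P$ satisfies $\|f(P'-P,\cdot)\|_q\le 2w/k$.*

#### 2.3.2 Rich states and decoys

Decoys work when long messages from Alice move Bob much more than short messages from Bob move Alice.

**Definition.** A state is *rich* if there are $c\in[0,1]$, $s\in[2^{-3n},1]$, $L\in[1,S^{3n}]$ and a finitely valued random $L$-piece $R$ of $p$ such that the following hold, where $F=(f-c)/s$.

- **(R1)** Alice is $(sn^{-4},K/2)$-pinned at $c$.
- **(R2)** Bob is $(3s,SL)$-pinned at $c$.
- **(R3)** $\mathbb E R\le n^3p$, and $\|F(R,\cdot)\|_q\ge1$ always.
- **(R4)** The set $\mathcal Y^*=\{y:\mathbb E|F(R,y)|\ge1\}$ has $q(\mathcal Y^*)\ge n^{-3}$.

Note that $|F|\le2^{3n}$. In a rich state, a *decoy of scale $a$* is the random measure

$$\Gamma=a\sum_{j=0}^{4n}2^{-j}\sum_{i=1}^{n^22^j}\theta_{ij}R_{ij}.$$

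Here the $R_{ij}$ are copies of $R$, the $\theta_{ij}$ are uniform on $[0,1]$, and all are independent. Writing $|\Gamma|$ for total mass, we have for $a\le n^{-7}$

$$|\Gamma|\le an^4,\qquad \|F(\Gamma,\cdot)\|_q\le3an^4,\qquad \Gamma\le Lp,\qquad \mathbb E\Gamma\le p. \tag{1}$$

The next lemma says that the fine structure of $F(\Gamma,y)$ tells Alice almost nothing about the target.

**Lemma 5.** *Let $\Gamma$ be a decoy of scale $a$ and let $|\omega|\ge4/a$. Fix $u:\mathcal Y\to\mathbb C$ supported on $\mathcal Y^*$ with $|u|\le1$. Then for every $x$,*

$$\mathbb E_\Gamma\Big|\mathbb E_{y\sim q}\big[F(x,y)\,u(y)\,e^{i\omega F(\Gamma,y)}\big]\Big|\le2^{-n^2/50}.$$

*Proof.* Call $y$ and $y'$ *close* if $\Delta=F(R,y)-F(R,y')$ has $\mathbb E|\Delta|\le1/2$. For $y\in\mathcal Y^*$, the points close to $y$ have mass below $2/K$. Otherwise their conditional law $q'$ would be a $(K/2)$-piece, and (R1) and (R3) would give

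$$\tfrac12\le\mathbb E|F(R,q')|\le n^3\|F(\cdot,q')\|_p\le1/n .$$

Now take a pair that is not close. For $\theta$ uniform on $[0,1]$ and $|z|\ge1$, we have $|\mathbb Ee^{iz\theta}|\le0.96$. By independence,

$$\big|\mathbb E e^{i\omega(F(\Gamma,y)-F(\Gamma,y'))}\big|\le\exp\Big(-0.04\,n^2\sum_{j=0}^{4n}2^j\Pr(4|\Delta|\ge2^j)\Big).$$

The powers of two up to $z$, starting from $1$, sum to at least $z-1$. Since $4|\Delta|\le2^{4n}$, the sum in the exponent is at least $4\mathbb E|\Delta|-1>1$.

Expanding the square over independent $y,y'\sim q$ shows that the quantity in the lemma has second moment at most $2^{6n}(2/K+e^{-0.04n^2})$. The claim follows from the Cauchy–Schwarz inequality. ∎

#### 2.3.3 Sending a random measure

The last tool turns a random measure into a short message.

**Lemma 6.** *Let $A$ be a random nonnegative measure with $A\le Mp$ always, where $M\ge1$. Suppose $\mathbb EA\le p$ and $\mathbb E|A|\ge m\ge2\eta$. Then Alice has a message of $O(\log(M/\eta))$ bits after which, with probability at least $m/8$, her distribution is within $\eta$ in total variation of $A/|A|$ for some nonzero realization of $A$.*

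## 3 A Polylogarithmic Protocol

We now prove Proposition 2. Stage 1 pins the two estimates in turn, more tightly each time, until the state is settled or rich. Stage 2 settles a rich state with two messages.

### 3.1 Stage 1: Reaching a Rich State

The first step tightens Alice's pin, at the price of tolerating only shorter messages.

**Lemma 7.** *Suppose Alice is $(w,S)$-pinned, with $\eta\le w\le1$. After $O(\log S)$ bits, with probability $1-O(n^{-2})$, she is $(wn^{-5},K)$-pinned.*

*Proof.* Let $c$ be the center of the pin. Bob applies Lemma 4 with $k=n^{20}$, obtaining $Q$. Put $v=f(\cdot,Q)$. Except with probability $O(n^{-20})$, we have $\|v-c\|_p\le w$, and $\|f(\cdot,Q')-v\|_p\le2wn^{-20}$ for all $K$-pieces $Q'$ of $Q$.

Divide $[c-n^2w,\,c+n^2w]$ into $2n^8$ intervals of length $wn^{-6}$. Alice announces which of them, if any, contains $v(x)$. With probability at least $1-3n^{-2}$, she names an interval of probability at least $n^{-10}$. Let $P$ be her distribution on that interval, and let $c'$ be any value that $v$ takes there. Then

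$$\|f(\cdot,Q')-c'\|_P\le2wn^{-10}+wn^{-6}\le wn^{-5}. \qquad ∎$$

The second step tries to pass the pin to Bob. If this cannot be done by discarding a little probability on each side, the obstruction supplies the random piece $R$.

**Lemma 8.** *Suppose Alice is $(wn^{-5},K)$-pinned, with $\eta\le w\le1$. After one bit from each party, with probability $1-O(n^{-2})$, either Bob is $(w/2,S)$-pinned or the state is rich.*

> **Stage 1.**
>
> **Input:** Any state. Set $w=1$, so that Alice is $(w,S)$-pinned.
>
> **Step 1:** Apply Lemma 7 and then Lemma 8. Abandon the attempt if either conclusion fails.
>
> **Step 2:** Stop if the state is rich. Otherwise halve $w$ and exchange the parties' names.
>
> **Step 3:** Stop if $w=\eta$. Otherwise return to Step 1.

There are at most $2n$ rounds. Stage 1 therefore uses $O(n^{1701})$ bits and is abandoned with probability $O(1/n)$. If it reaches $w=\eta$, Lemma 3 bounds the expected disagreement by $3\eta$, and the state is settled by Markov's inequality. It remains to handle a rich state.

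### 3.2 Stage 2: The Final Exchange

Fix a rich state. Since $s\le1$, it suffices to bring the estimates of $F$ together. We first choose the main part of Alice's final distribution.

**Lemma 9.** *There is a random $SL$-piece $P$ of $p$ with $\mathbb EP\le7n^3p$ that always has these properties.*

1. *$\|F(P,\cdot)\|_q\le3$, and the positive and negative parts of $F(P,\cdot)$ each have $q$-mean at least $1/5$.*
2. *Every $K$-piece $P'$ of $P$ satisfies $\|F(P'-P,\cdot)\|_q\le6n^{-210}$.*

*Proof.* Draw $R$. By (R2), Bob is $(3s,S)$-pinned in the state $(R,q)$. Draw $P$ from Lemma 4 in that state, with $k=n^{210}$.

Since $\mathbb E[P\mid R]=R$, convexity gives $\mathbb E\|F(P,\cdot)\|_q\ge1$. This norm is at most $3$ when $P$ is an $S$-piece of $R$, and the other outcomes contribute at most $2^{3n}/K$ to its mean. It is therefore at least $1/2$ with probability at least $1/6-o(1)$. Also $\mathbb E|F(P,q)|\le1/n$, by (R1) and (R3).

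So with probability at least $1/7$, both conclusions of Lemma 4 hold, $\|F(P,\cdot)\|_q\ge1/2$, and $|F(P,q)|\le1/10$. Condition on this event. ∎

We use the scales

$$T=n^4,\quad \alpha=n^{-7},\quad a_1=n^{-15},\quad \gamma=n^{-20},\quad \ell=n^{-51},\quad a_2=n^{-61},\quad e_0=n^{-143}.$$

Let $\varphi(z)=\eta^{-1}(1-|z|/\eta)_+$ be a narrow window. Its Fourier transform is nonnegative, with $\frac1{2\pi}\int\hat\varphi=1/\eta$. Fix a real even Schwartz function $\kappa$ with $0\le\hat\kappa\le1$ and $\hat\kappa=1$ on $[-6,6]$. For $i=1,2$, let $\varphi_i$ be the convolution of $\varphi$ with $a_i^{-1}\kappa(\cdot/a_i)$. This blurred window is $O(a_i^{-2})$-Lipschitz.

The following experiment defines the measures that the parties will send. Nothing is communicated until the end.

> **Stage 2.**
>
> **Step 1:** Independently draw $P$ from Lemma 9, a decoy $\Gamma_1$ of scale $a_1$, and $t_0$ uniform on $[-T,T]$. Put
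> $$V=F(P+\alpha p+\Gamma_1,\cdot),\qquad r=\mathbf 1_{\mathcal Y^*}\,\varphi_1(V-t_0).$$
> Let $h_+$ be the indicator of $F(P,\cdot)>0$, and let $h_-=1-h_+$.
>
> **Step 2:** Partition $\mathcal X$ by the values of $F(x,rq)$, $F(x,h_+q)$ and $F(x,h_-q)$, rounded to multiples of $\eta$. Draw a cell according to $P$, and let $P'$ be $P$ conditioned on it. Put
> $$e=F(P'-P,\cdot),\qquad \bar e=e\,\mathbf 1\{|e|\le e_0\}.$$
>
> **Step 3:** Draw an independent decoy $\Gamma_2$ of scale $a_2$. Put
> $$A=P'+\alpha p+\Gamma_1+\Gamma_2,\qquad N=F(\Gamma_2,\cdot),\qquad \psi=\Big(\frac{\sin(N/\ell)}{N/\ell}\Big)^2,$$
> with $\psi=1$ where $N=0$. Let $D$ denote everything drawn so far.
>
> **Step 4:** Draw $t$ uniform on $[t_0-\ell,t_0+\ell]$. Put
> $$\chi=\mathbf 1_{\mathcal Y^*}\big[\psi\,\varphi(V+\bar e+N-t)+(1-\psi)\,\varphi(V-t)\big].$$
>
> **Output:** Alice's measure $A$, and the weight $\chi$ from which Bob's measure is built in Lemma 12.

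Let $\chi^\circ$ be the first term of $\chi$, restricted to the set where $e=\bar e$. Since $F(A,\cdot)=V+e+N$,

$$\chi^\circ(y)>0\quad\Longrightarrow\quad|F(A,y)-t|\le\eta. \tag{2}$$

Thus $\chi$ mostly selects the signals at which Bob's estimate takes one precise value. Alice, however, has prepared in Step 2 for the weight $r$. The next lemma connects the two.

**Lemma 10.** *We can write $\chi=r+g+\mathcal E$, where $|g|\le\gamma$ everywhere and $\mathbb E\|F(\cdot,\mathcal Eq)\|_{P'}\le\eta^2$.*

*Proof.* All functions here vanish outside $\mathcal Y^*$. On $\mathcal Y^*$, let $\mathcal E=\mathcal E_1+\mathcal E_2$ and define

$$
\begin{aligned}
\mathcal E_1&=\psi\,(\varphi_2-\varphi_1)(V+N-t)+(1-\psi)\,(\varphi-\varphi_1)(V-t),\\
\mathcal E_2&=\psi\,(\varphi-\varphi_2)(V+\bar e+N-t),\\
g&=\psi\,[\varphi_2(V+\bar e+N-t)-\varphi_2(V+N-t)]\\
&\quad+\psi\,[\varphi_1(V+N-t)-\varphi_1(V-t_0)]\\
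&\quad+(1-\psi)\,[\varphi_1(V-t)-\varphi_1(V-t_0)].
\end{aligned}
$$

The sum $r+g+\mathcal E$ telescopes to $\chi$. Because $\psi|N|\le\ell$ and $|t-t_0|\le\ell$,

$$|g|=O(e_0a_2^{-2}+\ell a_1^{-2})=O(n^{-21})\le\gamma.$$

For $\mathcal E_1$, condition on $(P,\Gamma_2,t)$, which is independent of $\Gamma_1$. The transforms of $\varphi_2-\varphi_1$ and $\varphi-\varphi_1$ vanish for $|\omega|\le6/a_1$ and are bounded in modulus by $\hat\varphi$. Fourier inversion and Lemma 5 give, for every $x$,

$$\mathbb E_{\Gamma_1}|F(x,\mathcal E_1q)|\le2\eta^{-1}2^{-n^2/50}.$$

The function $\mathcal E_1$ does not involve $P'$, and $P'$ has conditional mean $P$ given $(P,\Gamma_1,t_0,\Gamma_2,t)$. So the same bound holds for $\mathbb E\|F(\cdot,\mathcal E_1q)\|_{P'}$.

For $\mathcal E_2$, condition on $(P,\Gamma_1,t_0,P',t)$, which is independent of $\Gamma_2$. The transform of $\varphi-\varphi_2$ vanishes for $|\omega|\le6/a_2$. The factor $\psi$ is an average of $e^{i\zeta N}$ over $|\zeta|\le2/\ell\le2/a_2$. Hence every frequency multiplying $N$ has modulus at least $4/a_2$. Lemma 5 gives the bound $\eta^{-1}2^{-n^2/50}$ for every $x$. The two bounds sum to less than $\eta^2$. ∎

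Put $\mu=\mathbb E_q\chi$. Call an outcome of the experiment *good* if $P'$ is a $K$-piece of $P$ and

$$
\begin{gathered}
\mu\ge n^{-8},\qquad \mathbb E_q[\chi-\chi^\circ]\le n^{-2}\mu,\\
\mathbb E_q\big[\chi\,|F(P',\cdot)-t|\big]\le\frac{\alpha\mu}{100},\qquad \|F(\cdot,\mathcal Eq)\|_{P'}\le\eta\mu .
\end{gathered}\tag{3}
$$

**Lemma 11.** $\mathbb E[\mu\,\mathbf 1_{\mathrm{good}}]\ge n^{-7}/6$.

*Proof.* Step 2 has at most $2^{20n}$ cells. So $P'$ fails to be a $K$-piece with probability at most $2^{20n}/K$, and Lemma 9 gives $\mathbb E\|e\|_q\le7n^{-210}$.

Fix $y$ and consider either window in $\chi$. Let $z$ be $V(y)+N(y)$ for the first and $V(y)$ for the second. Given $D$, the window's mean over $t$ is at most $1/(2\ell)$. It equals $1/(2\ell)$ if $|t_0-z|\le\ell/2$, and it is zero if $|t_0-z|>2\ell$. In particular,

$$\mathbb E[\chi(y)\mid D]\le\frac1{2\ell},\qquad\text{so}\qquad\mathbb E\,\mathbb E_q[\chi|e|]=O(n^{-159}). \tag{4}$$

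Given only $(P,\Gamma_1,\Gamma_2)$, the window's mean is at most $1/T$. It is at least $1/(4T)$ if $|z|\le T-1$.

Lemma 3 and (R1) give $\|F(p,\cdot)\|_q\le2n^{-4}$. With (1), this yields $\|V\|_q+\|N\|_q\le4$. By (R4) and Markov's inequality,

$$\mathbb E\mu\ge\frac{n^{-3}-5n^{-4}}{4T}\ge\frac{n^{-7}}5 .$$

Next, $1-\psi\le|N|/\ell$, so

$$\mathbb E\,\mathbb E_q[\chi-\chi^\circ]\le\frac{3a_2n^4}{T\ell}+\frac{O(n^{-159})}{e_0}=O(n^{-10}).$$

Wherever $\chi>0$, we have

$$|F(P',\cdot)-t|\le|e|+\alpha|F(p,\cdot)|+|F(\Gamma_1,\cdot)|+|N|+\eta.$$

Therefore

$$\mathbb E\,\mathbb E_q\big[\chi|F(P',\cdot)-t|\big]\le O(n^{-159})+\frac{O(n^{-11})}{T}=O(n^{-15}).$$

For any $Z\ge0$ and $b>0$, we have $\mathbb E[\mu\mathbf 1\{Z>b\mu\}]\le\mathbb EZ/b$. These bounds and Lemma 10 show that the failure of each condition in (3) accounts for $O(n^{-8})$ of $\mathbb E\mu$. By (4), the same is true of the event that $P'$ is not a $K$-piece. ∎

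We now build Bob's measure. Subtracting $g$ removes the effect for which Alice has not prepared, and adding $\gamma$ keeps the weights nonnegative. One further term makes the two estimates coincide.

**Lemma 12.** *For each good outcome, there are $h\in\{h_+,h_-\}$ and $\lambda\in[0,30n^{-3}\mu]$ such that*

$$Q=(\chi-g+\gamma+\lambda h)\,q$$

*has the following property. Every state whose two distributions are within $\eta$ in total variation of $A/|A|$ and $Q/|Q|$ is settled.*

*Proof.* Put $t^*=t/|A|$. Since $1+\alpha\le|A|\le1+2\alpha$, the difference $t-t^*$ has the sign of $t$ and modulus between $\alpha|t|/2$ and $2\alpha|t|$. Let

$$\Phi=\mathbb E_q\big[(\chi-g+\gamma)(F(P',\cdot)-t^*)\big].$$

On a good outcome $\|e\|_q\le1/20$, so $\|F(P',\cdot)\|_q\le4$. By (3),

$$|\Phi-\mu(t-t^*)|\le\frac{\alpha\mu}{100}+2\gamma(T+5)\le\frac{\alpha\mu}{50}.$$

In particular, $|\Phi|\le3\alpha T\mu=3n^{-3}\mu$.

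Suppose $\Phi\ge0$. The last display forces $t\ge-1/25$, and hence $t^*\ge-1/25$. By Lemma 9,

$$\mathbb E_q\big[h_-(F(P',\cdot)-t^*)\big]\le-\tfrac15+\tfrac1{20}+\tfrac1{25}<-\tfrac1{10}.$$

So with $h=h_-$, some $\lambda\in[0,10|\Phi|]$ gives

$$F(P',Q)=t^*|Q|. \tag{5}$$

If $\Phi<0$, the symmetric argument uses $h_+$.

*Bob's estimate.* We have $Q\ge\chi q\ge\chi^\circ q$. By (3), the measure $\chi^\circ q$ carries all but a $2n^{-2}$ fraction of $Q$. On its support, (2) places $F(A,y)/|A|$ within $\eta$ of $t^*$.

*Alice's estimate.* By Lemma 10,

$$F(x,Q)=F(x,rq)+\gamma F(x,q)+\lambda F(x,hq)+F(x,\mathcal Eq).$$

By Step 2, the sum of the first three terms varies by at most $\eta(1+2\gamma+\lambda)$ on the support of $P'$. Since $|Q|\ge\mu$, equations (3) and (5) give

$$\big\|F(\cdot,Q)/|Q|-t^*\big\|_{P'}=O(n^8\eta).$$

Moreover, $P'$ carries all but a $2\alpha$ fraction of $A$.

In the state $(A/|A|,Q/|Q|)$, the estimates of $F$, and so those of $f$, are therefore within $2^{-n-1}$ of each other with probability at least $1-3n^{-2}$. Perturbing each distribution by $\eta$ moves each estimate of $f$ by at most $\eta$, and any probability by at most $2\eta$. ∎

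*Proof of Proposition 2.* Let $B=\ell Q$ on good outcomes and $B=0$ otherwise. Then $B\le2^{3n}q$, and (4) gives

$$\mathbb E[B\mid D]\le\big(\tfrac12+2\gamma\ell+15n^{-3}\big)q\le q.$$

Put $\pi(D)=\mathbb E[\,|B|\mid D]\le1$. Lemma 11 gives $\mathbb E\pi\ge n^{-58}/6$. So $\pi(D)\ge n^{-59}$ with probability at least $n^{-59}$.

Alice applies Lemma 6 to $n^{-4}A\,\mathbf 1\{\pi(D)\ge n^{-59}\}$. This measure has mean at most $p$, by Lemma 9 and (1), and its expected mass is at least $n^{-63}$. It is at most $KSLp$, because $\pi(D)>0$ implies that $P'$ is a $K$-piece of $P$.

Each successful value of her message comes with a realization of $D$. Bob applies Lemma 6 to $B$ conditioned on that realization. Both succeed with probability at least $n^{-122}/64$, and the state is then settled by Lemma 12. The two messages use $O(n^{1701})$ bits. Since Stage 1 is completed with probability at least $1/2$, the proposition follows. ∎

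### 3.3 Extension to Dependent Signals

Dependence can be removed cheaply whenever Alice's belief about Bob's signal has a short approximate description.

**Corollary 13.** *Let the prior be arbitrary and put $\zeta=\varepsilon\delta/40$. Suppose $\mathcal X$ can be divided into $2^H$ cells so that, within each cell, the laws of $Y$ given $X=x$ differ by at most $\zeta$ in $\ell_1$. Then $H+\mathrm{poly}(\log(1/\varepsilon),1/\delta)$ bits suffice for $(\varepsilon,\delta)$-agreement. If the signals are independent given a latent state with $k$ values, we may take $H=O(k\log(k/(\varepsilon\delta)))$.*

*Proof.* Alice announces her cell. The resulting joint law is within $\zeta$ in $\ell_1$ of the product of its marginals. The parties run the protocol of Theorem 1 for that product, with parameters $(\varepsilon/2,\delta/2)$.

Let $\nu$ and $\nu'$ be the laws of $(X,Y,\Pi)$ under the true prior and the product prior, so that $\|\nu-\nu'\|_1\le\zeta$. For each event $I$ that fixes $(X,\Pi)$, let $m_I$ and $m'_I$ be the two conditional means of $f$, set to zero on null events. Then

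$$\sum_I\nu(I)\,|m_I-m'_I|=\sum_I\Big|\sum_{z\in I}(\nu-\nu')(z)\,(f(z)-m'_I)\Big|\le\zeta.$$

So Alice's true estimate differs from her product estimate by more than $\varepsilon/4$ with probability at most $\delta/10$. The same holds for Bob. The total failure probability is at most $\delta/2+\zeta+\delta/5\le\delta$.

In the latent state model, Alice rounds each of her $k$ posterior probabilities to a multiple of $\zeta/k$. ∎

## 4 Conclusion

When two Bayesian predictors hold independent signals, they can agree to any number of digits, with any fixed probability, using a number of bits polynomial in the number of digits. The same holds when a small latent state accounts for their dependence. Any scenario that requires polynomially many bits in $1/\varepsilon$ at fixed $\delta$ must therefore involve dependence that neither party can summarize briefly. Whether such a scenario exists remains open.

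## References

1. S. Aaronson. The complexity of agreement. *STOC*, 2005. Numbering follows arXiv:cs/0406061.
2. R. Aumann. Agreeing to disagree. *Annals of Statistics*, 1976.
3. R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
4. M. Bedaywi, S. Emmons, N. Haghtalab and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.
5. N. Collina, S. Goel, V. Gupta and A. Roth. Tractable agreement protocols. arXiv:2411.19791, 2024.
6. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
7. R. Frongillo, E. Neyman and B. Waggoner. Agreement implies accuracy for substitutable signals. arXiv:2111.03278, 2021.
8. J. Geanakoplos and H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 1982.
9. B. Green and T. Tao. The primes contain arbitrarily long arithmetic progressions. *Annals of Mathematics*, 2008.
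10. P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 2006.
11. A. Nayebi. Intrinsic barriers and practical pathways for human-AI alignment: an agreement-based complexity analysis. arXiv:2502.05934, 2025.
12. M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
13. A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

## A Appendix

### A.1 Proof of Lemma 4

We first record a martingale inequality. If $Z_0,\dots,Z_d$ is a martingale in $[-1,1]$ with $\mathbb E|Z_d|\le\theta$, then

$$\sum_{i=1}^d\mathbb E|Z_i-Z_{i-1}|\le\theta\sqrt{6d\ln(1+1/\theta)}. \tag{6}$$

To prove it, define $G$ by $G(0)=G'(0)=0$ and $G''(z)=1/(|z|+\theta)$. Then $0\le G(z)\le|z|\ln(1+1/\theta)$ on $[-1,1]$. Taylor's theorem and the martingale property give

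$$\sum_i\mathbb E\,\frac{(Z_i-Z_{i-1})^2}{|Z_i|+|Z_{i-1}|+\theta}\le2\,\mathbb EG(Z_d)\le2\theta\ln(1+1/\theta).$$

The expected denominators sum to at most $3d\theta$, so the Cauchy–Schwarz inequality gives (6).

Alice builds her message in steps. Let $\rho$ be her current distribution. She repeatedly subtracts from it a measure $\rho'/(2K)$, where $\rho'$ is a distribution with $\|f(\rho'-\rho,\cdot)\|_q>w/k$. She continues for as long as this can be done with a nonnegative remainder. The subtracted measures and the remainder define a message with at most $2K+1$ values, which she sends. Call the step *final* if the subtracted mass is at most $1/k$. She stops after a final step, or after $d=k^8$ steps.

The whole message has at most $(2K+1)^d\le S/K$ values. Those of probability below $1/S$ have total probability at most $1/K$. This proves the first claim.

Let $\rho_i$ be her distribution after $i$ steps, held constant once she stops, and let $c$ be the center of Bob's pin. For an independent $y\sim q$, the sequence $Z_i=f(\rho_i,y)-c$ is a martingale with $\mathbb E|Z_d|\le w+1/K\le2w$. A step that is not final moves it by at least $w/k^2$ in conditional expectation. If $b$ is the probability that no step is final, (6) gives

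$$b\,d\,w/k^2\le9w\sqrt{dn}.$$

Hence $b\le1/k$.

At a final step, Alice lands in the remainder with probability at least $1-1/k$. Let $P$ be the normalized remainder. For any $K$-piece $P'$ of $P$, the measure $P'/(2K)\le P/2$ fits inside the remainder. It was not subtracted, so $\|f(P'-\rho,\cdot)\|_q\le w/k$. This also applies to $P'=P$, and the triangle inequality proves the second claim. ∎

### A.2 Proof of Lemma 6

Draw $d=\lceil M^2/\eta^2\rceil$ independent copies $A_1,\dots,A_d$. Let $\mathcal X'$ be the set of $x$ with $\sum_iA_i(x)\le2d\,p(x)$. Each ratio $A_i(x)/p(x)$ has mean at most $1$ and variance at most $M$. By Chebyshev's inequality, $\Pr(x\notin\mathcal X')\le M/d$.

Restrict each measure $A_i/(2d)$ to $\mathcal X'$. The restrictions sum to at most $p$, so together with the remainder they define a message with $d+1$ values.

The total mass lost by restriction is at most $\frac M2\,p(\mathcal X\setminus\mathcal X')$, which has mean at most $\eta^2/2$. The indices that lose more than an $\eta$ fraction of their mass therefore have expected original mass at most $\eta/2$. The other indices retain expected mass at least

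$$(1-\eta)(m-\eta)/2\ge m/8.$$

For each of them, Alice's distribution is within $\eta$ of $A_i/|A_i|$. Fix a sample that attains this expectation. ∎

### A.3 Proof of Lemma 8

Let $c$ be the center of Alice's pin. Put

$$\beta=n^{-3},\qquad s_j=2^jw/4,\qquad L_j=(2S)^{j+1}.$$

Let $J\le2n+2$ be the least index with $s_J\ge1$. Call a pair of nonnegative measures $A\le p$, $B\le q$ *$j$-tame* if

$$\sum_yB(y)\,|f(p',y)-c|\le s_j\quad\text{for every distribution }p'\le L_jA.$$

Call $j\in\{0,\dots,J\}$ *attainable* if some $j$-tame pair has $|A|,|B|\ge1-(J-j)\beta$. The pair $(p,q)$ shows that $J$ is attainable. Let $j$ be the least attainable index, witnessed by $(A,B)$.

Alice sends the bit that splits $p$ into $A$ and $p-A$, and Bob does the same with $B$. With probability at least $1-2J\beta=1-O(n^{-2})$, the state becomes

$$\bar p=A/|A|,\qquad\bar q=B/|B|.$$

Note that $A\le\bar p\le\frac32A$ and $B\le\bar q\le\frac32B$. If $j=0$, tameness shows that Bob is $(w/2,S)$-pinned.

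Suppose $j\ge1$. We show that $(\bar p,\bar q)$ is rich, with $s=s_{j-1}$ and $L=L_{j-1}$. These values lie in the required ranges.

A $(K/2)$-piece of $\bar q$ is a $K$-piece of $q$, and $\frac32wn^{-5}\le sn^{-4}$. This gives (R1). An $SL$-piece of $\bar p$ is at most $L_jA$, and $\frac32s_j=3s$. This gives (R2).

For the remaining conditions, let $\Sigma$ be the set of functions $\sigma(y)=\mathbb E|F(R,y)|$, where $R$ ranges over finitely valued random $L$-pieces of $\bar p$ that satisfy (R3). This set is bounded, and mixing shows that it is convex. Let

$$\Xi=\{\xi\in[0,1]^{\mathcal Y}:\mathbb E_{\bar q}\,\xi\ge1-\beta\}.$$

We claim that each $\xi\in\Xi$ has some $\sigma\in\Sigma$ with $\mathbb E_{\bar q}[\xi\sigma]>1$.

Start with $A'=A$. While $|A'|>|A|-\beta$, both $A'$ and $\xi B$ have mass at least $1-(J-j+1)\beta$. Since $j-1$ is not attainable, this pair is not $(j-1)$-tame. So some distribution $p'\le LA'$ satisfies

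$$\mathbb E_{\bar q}\big[\xi\,|F(p',\cdot)|\big]>1.$$

Subtract $p'/L$ from $A'$ and repeat. The process ends after finitely many steps, having removed mass at least $\beta$. Let $R$ be uniform over the distributions chosen. Then $\mathbb ER\le A/\beta\le n^3\bar p$, and the last display gives both the rest of (R3) and the claim.

The minimax theorem [12] allows us to exchange minimum and supremum for a bilinear function on two convex sets when the set being minimized over is compact. Hence

$$\sup_{\sigma\in\Sigma}\min_{\xi\in\Xi}\mathbb E_{\bar q}[\xi\sigma]=\min_{\xi\in\Xi}\sup_{\sigma\in\Sigma}\mathbb E_{\bar q}[\xi\sigma]>1.$$

So a single $R$ satisfying (R3) has $\mathbb E_{\bar q}[\xi\sigma]>1$ for all $\xi\in\Xi$. The indicator of $\{\sigma<1\}$ therefore does not belong to $\Xi$. This means that $\bar q(\sigma\ge1)>\beta$, which is (R4). ∎
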